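\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A square-root law for the Boosted DC Algorithm\\ in copositivity testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under linear constraints, the Boosted DC Algorithm (BDCA) can extrapolate only when the step of the classical DC Algorithm (DCA) makes no new constraint active. We determine how often this happens, and how much can be gained, when copositivity is tested from a random starting point. For the Motzkin--Straus matrix of any sparse graph on $n$ vertices, with high probability no choice of step-sizes finds a negative value in fewer than $(c_0-o(1))\sqrt n$ iterations, where $c_0=\int_0^\infty(v^2+e^{-v^2})^{-1}dv\approx1.881$. The bound is sharp. On the Horn matrices and the non-copositive perturbations of them used as benchmarks, DCA needs $\Theta(n)$ iterations, while BDCA with an explicit step-size rule needs $(c_0+o(1))\sqrt n$. For this rule, the proportion of boosted iterations converges to an explicit constant, approximately $0.419$.
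\end{abstract}

\section{Introduction}

This paper concerns the quadratic program
\begin{equation}\label{P}\tag{$\mathcal P$}
\left\{\begin{array}{ll}
\displaystyle\min_{x\in\RR^n}&\phi(x):=\frac12\langle Qx,x\rangle\\[1ex]
\text{s.t.}&x_i\ge0,\ i=1,\dots,n,
\end{array}\right.
\qquad Q:=\mu(E-A)-E,
\end{equation}
where $A$ is the adjacency matrix of a simple graph, $E$ is the all-ones matrix and $\mu>1$. By the Motzkin--Straus theorem \cite{MS}, $Q$ is copositive (that is, $\phi\ge0$ on $\RR^n_+$) exactly when $\mu$ is at least the clique number. D\"ur and Hiriart-Urruty \cite{DH} proposed to disprove copositivity by running the DC Algorithm (DCA) until a negative value appears.

The Boosted DC Algorithm (BDCA) of \cite{AFV,AV} prolongs each DCA step by a line search. Arag\'on Artacho, Campoy and Vuong \cite{ACV} adapted it to linear constraints. The prolongation is then feasible only if the DCA step makes no new constraint active, in which case the iteration is called \emph{activated}. They ran the method on \eqref{P} for cycles with $1000\le n\le5000$. For $\mu=1.9$, its advantage over DCA grew with $n$. For $\mu=2$, which gives the Horn matrices, about $45\%$ of the iterations were activated at every size. This stability is surprising, since any one of the $n$ constraints can prevent the boost.

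The available theory does not address these observations. The linear convergence theorem of \cite{ACV} gives DCA and BDCA the same rate. For unconstrained problems, Abbaszadehpeivasti, de Klerk and Taylor \cite{AKT} proved that boosting improves the worst-case stationarity bound, by a factor below two. An \cite{An} obtained lower bounds for BDCA on one-dimensional unconstrained problems, where the obstruction is the sufficient decrease test. Complexity bounds for a related method, and a formula for the largest feasible boost, appear in \cite{FSS}. The same matrices were studied numerically in \cite{YN}. The slowness of adding one constraint at a time is a classical motivation for projected searches \cite{Ber,MT}, but we know of no result that quantifies its effect on BDCA.

We therefore ask: \emph{how often is the boost available, and what is the largest acceleration that any step-sizes can achieve?} The answer involves the constants
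\[
c_0:=\int_0^\infty\frac{dv}{v^2+e^{-v^2}}\approx1.881,\qquad
c_1:=\int_0^\infty\frac{e^{-v^2}\,dv}{v^2+e^{-v^2}}\approx0.788 .
\]
On both families of matrices in \cite{ACV}, DCA needs $\Theta(n)$ iterations from a random point. The least possible number for BDCA is $(c_0+o(1))\sqrt n$, even if the step-sizes are chosen with hindsight. A constant trial step-size, truncated for feasibility, attains this number, and its proportion of activated iterations tends to $c_1/c_0\approx0.419$. The same constants govern the shrinking of the support for every graph of maximum degree at most $n^\delta$ with $\delta<1/2$.

The mechanism is the following. When $m$ coordinates remain positive, a DCA step removes about $m^2/n$ of them. For $m\gg\sqrt n$ the boost is rarely available. For $m\ll\sqrt n$ it is available, but it must stop at the first coordinate that vanishes. In the critical range $m\asymp\sqrt n$, the algorithm is a walk on a perturbed Poisson process, and we control the perturbation uniformly over all step-sizes.

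Section~\ref{s2} fixes the algorithm and the random model. Section~\ref{s3} proves the square-root law for sparse graphs and treats self-adaptive step-sizes. Section~\ref{s4} follows the algorithms to termination on cycles. Section~\ref{s5} discusses the scope of the results.

\section{Preliminaries}\label{s2}

We write $x_+$ for the componentwise positive part of $x$ and $\supp x$ for its support. For the decomposition $\phi=\frac\sigma2\|\cdot\|^2-\frac12\langle(\sigma I-Q)\cdot,\cdot\rangle$, Algorithm~1 of \cite{ACV} takes the following form, stated here without a stopping test.

\begin{algo}[BDCA for \eqref{P}]\label{alg}
Let $x_0\in\RR^n_+$, $\alpha>0$ and $\beta\in{]0,1[}$. For $k=0,1,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Set $y_k:=(x_k-Qx_k/\sigma)_+$ and $d_k:=y_k-x_k$.
\item If $\supp x_k\not\subseteq\supp y_k$, set $\lambda_k:=0$. Otherwise the iteration is \emph{activated}. In that case, start from a trial value $\lambda_k=\overline\lambda_k\ge0$, reduce it until $y_k+\lambda_kd_k\ge0$, and then multiply it by $\beta$ until
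\begin{equation}\label{armijo}
\phi(y_k+\lambda_kd_k)\le\phi(y_k)-\alpha\lambda_k^2\|d_k\|^2 .
\end{equation}
\item Set $x_{k+1}:=y_k+\lambda_kd_k$.
\end{enumerate}
\end{algo}

A \emph{run} is any sequence generated in this way. Its step-sizes may depend arbitrarily on $Q$ and $x_0$. DCA is the run with $\overline\lambda_k\equiv0$. The \emph{maximal rule} takes $\overline\lambda_k\equiv\Lambda_n$, where $\Lambda_n/\sqrt n\to\infty$, and replaces an infeasible trial value by the largest feasible one.

Throughout, $\mu$, $\alpha$ and $\beta$ are fixed, $n\to\infty$, and the following assumptions are in force.

\begin{assumption}
The maximum degree satisfies $\Delta\le n^\delta$ for a fixed $\delta\in{]0,1/2[}$.
\end{assumption}
\begin{assumption}
We have $\sigma>\lambda_{\max}(Q)$ and $\sigma/\lambda_{\max}(Q)\to1$.
\end{assumption}
\begin{assumption}
The point $x_0$ is uniformly distributed on $\{x\in\RR^n_+:\|x\|\le1\}$.
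\end{assumption}

\begin{remark}
Dividing $Q$, $\sigma$ and $\alpha$ by $\mu-1$ does not change the runs. Since $\|A\|\le\Delta$, we may thus assume
\[
Q=E-\omega A,\qquad \omega:=\frac{\mu}{\mu-1},\qquad \sigma/n\to1 .
\]
Scaling $x_0$ by a positive number scales the runs. Hence we may also take $x_0=(X_1,\dots,X_n)$, where the $X_i$ are the absolute values of independent standard normal variables.
\end{remark}

Put $p_k:=Qx_k$, $t_k:=(1+\lambda_k)/\sigma$ and
\[
\widehat t_k:=\min\{x_{k,i}/p_{k,i}:x_{k,i}>0,\ p_{k,i}>0\},\qquad \min\emptyset:=+\infty .
\]

\begin{lemma}\label{basic}
For every run, $x_{k+1}=(x_k-t_kp_k)_+$. Iteration $k$ is activated if and only if $\widehat t_k>1/\sigma$. In that case, $\lambda=\sigma t-1\ge0$ is feasible if and only if $t\le\widehat t_k$, and it satisfies \eqref{armijo} provided that
\begin{equation}\label{accept}
\alpha t+\tfrac12\big(|\supp y_k|+\omega\Delta\big)(t+1/\sigma)\le1 .
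\end{equation}
\end{lemma}
\begin{proof}
The activation criterion follows from the formula for $y_k$. Suppose that it holds. On $\supp y_k$ we have $d_k=-p_k/\sigma$, and elsewhere $x_{k,i}=d_{k,i}=0\le p_{k,i}$. This gives the formula for $x_{k+1}$, the feasibility criterion, and $\langle p_k,d_k\rangle=-\sigma\|d_k\|^2$. Therefore
\[
\phi(y_k+\lambda d_k)-\phi(y_k)=-\lambda\sigma\|d_k\|^2+\lambda(1+\lambda/2)\langle Qd_k,d_k\rangle .
\]
The last claim follows from $\langle Qd_k,d_k\rangle\le(|\supp y_k|+\omega\Delta)\|d_k\|^2$.
\end{proof}

We next describe the starting point. Let $f$ be the density of $X_1$, $F(z):=\mathbb P(X_1>z)$ and $\Psi(z):=\int_z^\infty F$. The usual Gaussian tail estimates give
\begin{equation}\label{gauss}
\frac{f(z)}{F(z)}\asymp\frac{F(z)}{\Psi(z)}\asymp1+z\quad(z\ge0),\qquad
\frac{f(z)}{F(z)}\sim\frac{F(z)}{\Psi(z)}\sim z\quad(z\to\infty).
\end{equation}
Let $r(i)$ be the rank of $X_i$ in decreasing order. By the representation of uniform order statistics \cite[Section~III.3]{Fel}, we may write $F(X_i)=\Gamma_{r(i)}/\Gamma_{n+1}$. Here $\Gamma_1<\Gamma_2<\cdots$ is a Poisson process of rate one, the same for all $n$, and $r$ is an independent uniform permutation. Define
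\[
u(z):=\Gamma_{n+1}F(z),\qquad L:=\sqrt{\log n},
\]
so that $u(X_i)=\Gamma_{r(i)}$.

Almost surely $\Gamma_j/j\to1$. For such a realization, the symbols $\sim$, $o$ and $O$ refer to $n\to\infty$ and are \emph{uniform over all runs and all indices concerned}. Inequalities are asserted for large $n$. The letters $c,C$ denote positive constants that depend only on the fixed parameters. We write w.h.p.\ for ``with probability tending to one''.

Since $u(2L)\to0$, we have $\max_iX_i\le2L$. Moreover,
\begin{equation}\label{mass}
S(z):=\sum_i(X_i-z)_+\sim n\Psi(z)\ge c\,u(z)/L\qquad\text{whenever }u(z)\ge n^\nu/2,
\end{equation}
for any fixed $\nu>0$. Indeed, $S(z)$ is the integral over $z'>z$ of $\#\{j:\Gamma_j<u(z')\}$. This count is $\sim u(z')$ where $u(z')\ge n^{\nu/2}$. Over the remaining range, the integrals of the count and of $u$ are both $O(Ln^{\nu/2})$.

\section{The boosting step and the square-root law}\label{s3}

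Fix $\nu\in{]\delta,1/2[}$ and let $m_k:=|\supp x_k|$. We study
\[
T_\nu:=\min\{k:m_k\le n^\nu\}.
\]
Progress will be measured by
\[
s_k:=\|x_k\|_1,\qquad\theta_k:=\sum_{j<k}t_js_j,\qquad u_k:=u(\theta_k),\qquad K:=\min\{k:u_k<n^\nu/2\}.
\]
Up to iteration $K$, each coordinate vanishes when the threshold $\theta_k$ reaches a level close to its initial value.

\begin{lemma}\label{levels}
For every run, $K$ is finite and there are numbers $Z_1,\dots,Z_n$ with the following properties.
\begin{enumerate}
\item For $k\le K$, we have $x_{k,i}\sim Z_i-\theta_k$ if $\theta_k<Z_i$, and $x_{k,i}=0$ otherwise. Also, $x_{K,i}=(Z_i-\theta_K)_+$.
\item We have $X_i\le Z_i\le3L$ and $u(Z_i)\sim\Gamma_{r(i)}$. Hence the increasing rearrangement $V_1\le\dots\le V_n$ of the numbers $u(Z_i)$ satisfies $V_j\le\Gamma_j$ and $V_j\sim\Gamma_j$.
\item For $k<K$ and all $i$, we have $p_{k,i}\sim s_k\sim n\Psi(\theta_k)$ and $m_k\sim u_k$.
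\end{enumerate}
\end{lemma}
\begin{proof}
Since $p_{k,i}=s_k-\omega(Ax_k)_i\le s_k$, induction gives $x_{k,i}\ge(X_i-\theta_k)_+$. By \eqref{mass},
\begin{equation}\label{slow}
s_k\ge S(\theta_k)\ge cu_k/L\ge cn^\nu/(2L)\qquad(k<K).
\end{equation}
As $t_k\ge1/\sigma$, this shows that $K$ is finite. If $k<K$ and $x_k\le x_0$, then
\[
\omega(Ax_k)_i\le2\omega\Delta L\le\zeta s_k,\qquad\text{where }\zeta:=Cn^{\delta-\nu}\log n .
\]
Thus $(1-\zeta)s_k\le p_{k,i}\le s_k$ and $x_{k+1}\le x_k$. By induction, these bounds hold for all $k<K$.

Let $\xi_i$ be the continuous function with $\xi_i(0)=X_i$, slope $-p_{k,i}/s_k$ on $[\theta_k,\theta_{k+1}]$ for $k<K$, and slope $-1$ after $\theta_K$. Its slopes lie in $[-1,-1+\zeta]$, and $x_{k,i}=\xi_i(\theta_k)_+$ for $k\le K$. Let $Z_i$ be its unique zero. Then (i) holds, and
\[
X_i\le Z_i\le X_i/(1-\zeta),\qquad S(\theta_k)\le s_k\le S((1-\zeta)\theta_k).
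\]
By \eqref{gauss}, a shift of size $O(\zeta L)$ within $[0,3L]$ changes $F$ and $\Psi$ by factors $1+o(1)$. This proves (ii) and, with \eqref{mass}, the estimate of $s_k$. Finally, $m_k=\#\{j:V_j<u_k\}\sim u_k$.
\end{proof}

On the scale $u$, the next coordinate to vanish lies at $V_{m_k}$, and the DCA step has length
\[
\tau_k:=u_k-u(\theta_k+s_k/\sigma).
\]

\begin{lemma}\label{walk}
For every run and every $k<K$, the following statements hold.
\begin{enumerate}
\item Iteration $k$ is activated if and only if $V_{m_k}<u_k-\tau_k$. Furthermore,
\[
\min\{u_k-\tau_k,V_{m_k}\}\le u_{k+1}\le u_k-\tau_k ,
\]
with equality on the left if the iteration is not activated or if $t_k=\widehat t_k$.
\item The number $\psi_k:=n/(u_k-\tau_k)-n/u_k$ lies in $[c,C]$.
\item If $u_k\le n/\log n$, then $\psi_k\sim1$, $\tau_k\sim u_k^2/n$, $u_{k+1}\sim u_k$ and $\widehat t_k\le(1+o(1))/u_k$. In this range every feasible boost satisfies \eqref{armijo}.
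\end{enumerate}
Consequently, $m_K\sim u_K\sim n^\nu/2$, $T_\nu\le K$ and $u_{T_\nu}\sim n^\nu$.
\end{lemma}
\begin{proof}
The functions $\xi_i$ are affine on $[\theta_k,\theta_{k+1}]$. By Lemma~\ref{basic}, activation means that no $Z_i$ lies in $]\theta_k,\theta_k+s_k/\sigma]$. For an activated iteration, $t_k\le\widehat t_k$ means that none lies in $]\theta_k,\theta_{k+1}[$. If $t_k=\widehat t_k$, then $\theta_{k+1}$ is one of the $Z_i$. This proves (i).

The function
\[
(z,\rho)\mapsto\frac1{F(z+\rho\Psi(z))}-\frac1{F(z)}=\int_z^{z+\rho\Psi(z)}\frac f{F^2}
\]
is positive and continuous on $[0,\infty[{}\times[1/2,2]$. By \eqref{gauss}, it tends to $\rho$ uniformly as $z\to\infty$. Evaluating it at $z=\theta_k$ and $\rho=s_k/(\sigma\Psi(\theta_k))\sim1$ gives (ii) and the first two claims of (iii). The third follows from (i), because $V_{m_k}\sim u_k$.

The smallest positive coordinate of $x_k$ is at most $s_k/m_k$, so $\widehat t_k\le(1+o(1))/m_k$. At an activated iteration $|\supp y_k|=m_k$, and in the range of (iii) we have $\Delta\ll m_k\ll n$. Hence the left side of \eqref{accept} is at most $\frac12+o(1)$ for $t\le\widehat t_k$.

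Finally, (i) and (ii) give $u_{k+1}\ge cu_k$ for all $k<K$. Thus (iii) applies when the levels $n^\nu$ and $n^\nu/2$ are crossed, which gives the last assertions.
\end{proof}

The points $V_j$ depend on the run. In the critical range, however, almost all of them are much closer to the Poisson points than the typical spacing.

\begin{lemma}\label{close}
Let $J:=\lceil\sqrt n\log n\rceil$. W.h.p., every run satisfies
\[
\sum_{j\le J}|V_j-\Gamma_j|\le Cn^\delta\log^6n=o(\sqrt n).
\]
\end{lemma}
\begin{proof}
Suppose that $k<K$ and $x_{k,j}>0$. Then $u_k\ge\max\{n^\nu/2,u(Z_j)\}\ge r(j)/2$, so $s_k\ge c\,r(j)/L$ by \eqref{slow}. Since $t_k=(\theta_{k+1}-\theta_k)/s_k$, and both $\theta_K$ and $x_{k,j}$ are at most $2L$, we get $\sum_{k<K}t_kx_{k,j}\le CL^3/r(j)$. Therefore
\[
Z_i-X_i=\int_0^{Z_i}(1+\xi_i')\le\omega\sum_{k<K}t_k(Ax_k)_i\le CL^3\sum_j\frac{A_{ij}}{r(j)} .
\]
The variable $W:=\sum_{i:\,r(i)\le2J}\sum_jA_{ij}/r(j)$ does not depend on the run. As $A$ has zero diagonal,
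\[
\mathbb EW\le n\Delta\cdot\frac{2J}n\cdot\frac{1+\log n}{n-1}.
\]
By Markov's inequality, $W\le n^{\delta-1/2}\log^3n$ w.h.p.

Let $I$ consist of $J$ indices with the smallest values $u(Z_i)$. Their ranks are at most $2J$, by Lemma~\ref{levels}(ii). Using $V_j\le\Gamma_j$ and \eqref{gauss}, we obtain
\[
\sum_{j\le J}|V_j-\Gamma_j|\le\sum_{i\in I}\big(u(X_i)-u(Z_i)\big)\le CLJ\sum_{i\in I}(Z_i-X_i)\le CL^4JW.\qedhere
\]
\end{proof}

The recursion in Lemma~\ref{walk}(i) is discontinuous, so we need a counting result that withstands adversarial perturbations. Given a locally finite multiset $P'\subset\RR$ and lengths $\tau_k>0$, consider the walk
\begin{equation}\label{greedy}
w_{k+1}=\max\big\{w_k+\tau_k,\ \min(P'\cap{]w_k,\infty[})\big\}.
\end{equation}
Call step $k$ \emph{free} if $P'\cap{]w_k,w_k+\tau_k]}=\emptyset$.

\begin{proposition}\label{renewal}
For all $\tau,\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one as $\ell\to\infty$, the points $P_1<\dots<P_N$ of a Poisson process of rate one on $[0,\ell]$ have the following property.

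Let $P'$ have consecutive elements $P'_1\le\dots\le P'_N$ with $\sum_j|P'_j-P_j|\le\eta^2\ell$. Let a walk \eqref{greedy} satisfy $0\le w_0\le\eta\ell$, and $|\tau_k-\tau|\le\eta$ whenever $w_k\le\ell$. Then the numbers of steps and of free steps starting in $[0,\ell]$ differ by at most $\varepsilon\ell$ from
\[
\frac{\ell}{\tau+e^{-\tau}}\qquad\text{and}\qquad\frac{\ell e^{-\tau}}{\tau+e^{-\tau}},
\]
respectively. The lower bound on the number of steps also holds for increasing sequences that satisfy \eqref{greedy} with ``$\le$''.
\end{proposition}
\begin{proof}
Extend the process to $]0,\infty[$, put $P_0:=0$ and take $\eta\le\tau/10$. The \emph{ideal} walk has $P'=P$, $\tau_k\equiv\tau$ and $w_0=0$. By the strong Markov property, its increments are independent copies of $\max\{\tau,P_1\}$. Their mean is $\tau+e^{-\tau}$, and each step is free with probability $e^{-\tau}$. The law of large numbers gives the stated counts for this walk, up to $o(\ell)$.

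Call $P_j$ a \emph{cut} if $j=0$ or $P_j-P_{j-1}>3\tau$. The cuts divide the half-line into independent, identically distributed blocks of finite mean length. A block $[P_a,P_b]$ is \emph{stable} if
\[
|P_j-P_i-q\tau|>(q+2)\eta\qquad\text{for all }a\le i<j\le b\text{ and }q=0,1,2,\dots
\]
These inequalities hold for all large $q$, uniformly in $\eta\le\tau/10$, and their left sides are almost surely nonzero. So the probability of stability tends to one as $\eta\to0$. A stable block is \emph{good} if
\[
P_{a-1}\ge\eta\ell+\eta,\qquad P_b\le\ell-\eta,\qquad|P'_j-P_j|\le\eta\quad(a-1\le j\le b).
\]

Consider a good block. The first position of the perturbed walk that is at least $P'_{a-1}$ is at most $P'_{a-1}+\tau+\eta$. Since $P'_a-P'_{a-1}>2(\tau+\eta)$, the next position is $P'_a$. Likewise, the ideal walk visits $P_a$ and $P_b$.

Between these two visits, the ideal positions have the form $P_i+q\tau$. By stability, such a number lies on the same side of $P_j$ as the sum of $P'_i$ and $q$ lengths $\tau_k$ does of $P'_j$. By induction, the two walks make the same sequence of free and non-free steps until they reach $P_b$ and $P'_b$.

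It remains to bound the part of $[0,\ell]$ outside the good blocks. At most $\eta\ell$ points move by more than $\eta$, and each affects at most three blocks. The affected blocks of length at most $\eta^{-1/2}$ have total length at most $3\eta^{1/2}\ell$. By the law of large numbers and dominated convergence, the blocks that are unstable or longer than $\eta^{-1/2}$ occupy a limiting fraction that vanishes as $\eta\to0$. The two ends cost $\eta\ell+o(\ell)$.

The uncovered length is thus at most $\varepsilon'\ell$, where $\varepsilon'\to0$ as $\eta\to0$. Every step has length at least $0.9\tau$, and every uncovered interval except the last is longer than $3\tau$. So each walk has at most $2\varepsilon'\ell/\tau+2$ unmatched steps, and the first assertion follows.

For the last assertion, the map $w\mapsto\max\{w+\tau+\eta,\min(P'\cap{]w,\infty[})\}$ is nondecreasing. A sequence satisfying the inequality therefore never overtakes, within $[0,\ell]$, the walk with the same $w_0$ and $\tau_k\equiv\tau+\eta$.
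\end{proof}

These estimates yield the main result.

\begin{theorem}\label{main}
Under Assumptions 1--3, let $\delta<\nu<1/2$ and $\varepsilon>0$.
\begin{enumerate}
\item For DCA, $T_\nu/n^{1-\nu}\to1$ in probability.
\item W.h.p., every run satisfies $T_\nu\ge(c_0-\varepsilon)\sqrt n$ and $\phi(x_k)>0$ for all $k<T_\nu$.
\item For the maximal rule, $T_\nu/\sqrt n\to c_0$ in probability. The proportion of activated iterations among the first $T_\nu$ tends to $c_1/c_0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For DCA, $n/u_{k+1}-n/u_k=\psi_k$. By Lemma~\ref{walk}, these increments are bounded and, except for the first $O(\log n)$, are $\sim1$. Hence $T_\nu\sim n/u_{T_\nu}\sim n^{1-\nu}$.

(ii) Lemma~\ref{levels}(iii) gives
\begin{equation}\label{pos}
\langle Qx_k,x_k\rangle\sim s_k^2\ge\|x_k\|^2>0\qquad(k<K).
\end{equation}
Fix $R>1$ and $\varepsilon_1>0$. For $v\in[1/R,R]$, let $\eta(v)$ be given by Proposition~\ref{renewal} for $\tau=v^2$ and $\varepsilon_1$. By compactness (Cousin's lemma), $[1/R,R]$ has arbitrarily fine finite partitions into intervals $[v',v'']$, each containing a point $v$ with $v''^2-v'^2<\eta(v)/2$.

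On each interval we apply the proposition in the coordinate $w=v''\sqrt n-u$, with $\ell=(v''-v')\sqrt n$. The points $P$ and $P'$ are the images of the $\Gamma_j$ and the $V_j$. The walk starts at the first $u_k\le v''\sqrt n$. Lemma~\ref{close} gives the hypothesis on $P'$. Lemma~\ref{walk}(iii) gives those on $w_0$ and $\tau_k$. Lemma~\ref{walk}(i) gives \eqref{greedy} with ``$\le$''.

Summing over a fine enough partition, we find that w.h.p.\ every run has at least
\[
\Big(\int_{1/R}^R\frac{dv}{v^2+e^{-v^2}}-2R\varepsilon_1\Big)\sqrt n
\]
iterations in the window $\sqrt n/R\le u_k\le R\sqrt n$. All of them precede $T_\nu$. Letting $\varepsilon_1\to0$ and then $R\to\infty$ proves (ii).

(iii) In the window, Lemma~\ref{walk}(iii) shows that $\sigma\widehat t_k\le2R\sqrt n\le\Lambda_n$ and that no backtracking occurs. So $t_k=\widehat t_k$ at each activated iteration, and \eqref{greedy} holds with equality. Its free steps are the activated iterations. Proposition~\ref{renewal} now gives both counts in the window, with error at most $2R\varepsilon_1\sqrt n$, as $\sqrt n$ times the integrals defining $c_0$ and $c_1$ restricted to $[1/R,R]$.

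By Lemma~\ref{walk}(ii), at most $1+C\sqrt n/R$ iterations precede the window. After the window, each iteration $k<K$ either removes a coordinate or has $t_k=(1+\Lambda_n)/\sigma$. There are at most $2\sqrt n/R$ of the first kind. There are $o(\sqrt n)$ of the second, because \eqref{slow} gives $\sum_{k<K}t_k\le CL^2n^{-\nu}$. Letting $\varepsilon_1\to0$ and $R\to\infty$ proves (iii). It also shows that $K/\sqrt n\to c_0$ in probability.
\end{proof}

The experiments in \cite{ACV} use the self-adaptive trial step-sizes of \cite{AV}. With a lower safeguard, that rule also attains the optimal order.

\begin{proposition}\label{adaptive}
Fix $\gamma>1$ and consider a rule with the following properties:
\begin{enumerate}
\item $\overline\lambda_k\ge1$ for all $k$;
\item an infeasible trial value is reduced to at least $\beta$ times the largest feasible value;
\item $\overline\lambda_k\ge\gamma\overline\lambda_{k-1}$ whenever iterations $k-2$ and $k-1$ were activated and accepted their trial values.
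\end{enumerate}
Then, w.h.p., $T_\nu\le C\sqrt n$ and the proportion of activated iterations among the first $T_\nu$ lies in $[c,1-c]$.
\end{proposition}
\begin{proof}
Only $O(\sqrt n)$ iterations have $m_k>\sqrt n$, by Lemma~\ref{walk}(ii). Fix $j$ with $n^\nu<j\le\sqrt n$ and consider the iterations $k<T_\nu$ with $m_k=j$. All but possibly the last are activated, and \eqref{armijo} causes no backtracking.

Where $V_j\le u(z)\le V_{j+1}$, we have $|u'(z)|s_k/\sigma\sim j^2/n$ by \eqref{gauss}. Put $D_k:=n(u_k-V_j)/j^2$. Then Lemma~\ref{levels} gives $\sigma\widehat t_k\sim D_k$, and $\sigma t_k\sim D_k-D_{k+1}$ if $m_{k+1}=j$. Also,
\[
D_k\le D:=2+n(V_{j+1}-V_j)/j^2 .
\]
A reduced step multiplies $D_k$ by at most $1-\beta/2$ or removes a coordinate, and activation requires $D_k\ge1/2$. So there are $O(\log D)$ reduced steps. Each string of accepted trial values has length $O(\log D)$, by (i) and (iii). Hence $O(\log^2D)$ iterations have $m_k=j$. Since
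\[
\log^2D\le2\log^2(2n/j^2)+2(V_{j+1}-V_j),
\]
summation over $j\le\sqrt n$ gives $T_\nu=O(\sqrt n)$.

Steps meeting the range $[\sqrt n,2\sqrt n]$ have $1/2\le\tau_k\le5$. By Lemma~\ref{close} and the law of large numbers, w.h.p.\ this range contains at least $c\sqrt n$ gaps $]V_j,V_{j+1}[$ longer than $10$, and at least $c\sqrt n$ with length in $[1/8,1/4]$. By Lemma~\ref{walk}(i), each gap of the first kind contains an activated step. A gap of the second kind can be crossed only by non-activated steps, and each such step meets at most $42$ of these gaps. Both kinds of iteration therefore occur at least $c\sqrt n/42$ times.
\end{proof}

\begin{remark}[The cost of feasibility]
The lower bound in Theorem~\ref{main} does not use \eqref{armijo}, so it also covers exact line searches. It is caused by feasibility alone. Suppose that we drop both tests in Step~2 and set $x_{k+1}:=(y_k+\lambda_kd_k)_+$. This equals $(x_k-t_kp_k)_+$, a point on the projection arc of \cite{Ber}, and the proof of Lemma~\ref{levels} is unchanged. Take $t_k=\max\{1/\sigma,1/m_k\}$, in the spirit of \cite{Mic}. Then $\theta_{k+1}-\theta_k\sim\Psi(\theta_k)/F(\theta_k)$, so $u_{k+1}\le(1-c)u_k$ by \eqref{gauss}. Hence $T_\nu=O(\log n)$ for this projected variant.
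\end{remark}

\section{Iteration counts for Horn matrices and their perturbations}\label{s4}

Now let the graph be the cycle and let $3/2\le\mu\le2$, that is, $2\le\omega\le3$. We stop at
\[
T^*:=\min\{k:\langle Qx_k,x_k\rangle<\varepsilon_0\|x_k\|^2\}.
\]
For $\mu<2$ we take $\varepsilon_0=0$, so that $x_{T^*}$ certifies non-copositivity. For the Horn matrix, which is copositive, we fix any $\varepsilon_0\in{]0,1[}$. The last phase of a run is described by a deterministic lemma.

\begin{lemma}\label{end}
Let $x$ vanish outside $m\ge2$ vertices, called centers, at pairwise distances at least $5$. Let its values there be $a_1>a_2\ge\dots\ge a_m\ge0$, and put $\rho_0:=a_2/a_1$. Apply successive steps $x\mapsto(x-tQx)_+$ with arbitrary $t\in{]0,1/(10m)]}$.
\begin{enumerate}
\item Every iterate has a value $a_j$ at the $j$th center, a common value $b_j\le a_j$ at its two neighbors, and vanishes elsewhere. The value $a_1$ stays positive, and a value $a_j$ that vanishes stays zero.
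\item Among any three consecutive steps, there is one in which no positive $b_j$ becomes zero.
\item We have $\langle Qx,x\rangle<\varepsilon_0\|x\|^2$ once the sum of the step-sizes exceeds $C+2\log\frac1{1-\rho_0}$, where $C$ depends only on $\omega$ and $\varepsilon_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an iterate of the form in (i), put $s:=\sum_j(a_j+2b_j)$. Since $\omega b_j\le3b_j\le s$, the remaining vertices stay zero, and
\[
a_j^+=(a_j+2t\omega b_j-ts)_+,\qquad b_j^+=(b_j+t\omega a_j-ts)_+ .
\]
The two arguments differ by $(1-t\omega)(a_j-b_j)+t\omega b_j\ge0$. Also, $s\le3ma_1$ gives $a_1^+>0$. This proves (i).

The update is monotone, so $(a_j)$ and $(b_j)$ remain nonincreasing in $j$. For $j\ge3$ we have $\omega a_j\le s$, and hence $b_j$ is always zero. If a positive $b_j$ becomes zero, the ordering shows that the number of positive $b_i$ strictly decreases. This number is at most two, which proves (ii).

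Suppose that $a_2\le\rho a_1$ and $b_2\le\rho b_1$, with $0\le\rho<1$. Since $b_1^+\le a_1^+\le s$,
\[
a_2^+\le\big(\rho a_1^+-(1-\rho)ts\big)_+\le\rho^+a_1^+,\qquad\text{where }\rho^+:=\big(\rho-(1-\rho)t\big)_+ .
\]
In the same way, $b_2^+\le\rho^+b_1^+$. Now $1-\rho^+\ge\min\{1,e^{t/2}(1-\rho)\}$. Thus only $a_1$ and $b_1$ can be positive once the step-sizes add up to $2\log\frac1{1-\rho_0}$.

From then on, $z:=(a_1,\sqrt2\,b_1)$ satisfies $\|z\|=\|x\|$, $\langle Mz,z\rangle=\langle Qx,x\rangle$ and $z^+=(I-tM)z$, where
\[
M:=\begin{pmatrix}1&\sqrt2(1-\omega)\\ \sqrt2(1-\omega)&2\end{pmatrix}.
\]
No projection occurs, because $I-tM$ has positive entries. The eigenvalues of $M$ are $\frac12\big(3\pm\sqrt{1+8(\omega-1)^2}\big)$. The larger lies in $[3,5]$. The smaller is nonpositive, is less than $\varepsilon_0$, and has a positive eigenvector. As $z\ge0$ and $z\ne0$, the tangent of the angle between $z$ and this eigenvector is bounded in terms of $\omega$. Each step multiplies the tangent by at most $e^{-3t}$, and (iii) follows.
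\end{proof}

\begin{theorem}\label{horn}
Consider the cycle with $3/2\le\mu\le2$, under Assumptions 2 and 3.
\begin{enumerate}
\item DCA needs $\Theta(n)$ iterations, in the sense that
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\mathbb P(n/R\le T^*\le Rn)=1 .
\]
\item For each $\varepsilon>0$, w.h.p.\ every run has $T^*\ge(c_0-\varepsilon)\sqrt n$.
\item For the maximal rule with $\Lambda_n=n^\kappa$ and $1/2<\kappa<1$, we have $T^*/\sqrt n\to c_0$ in probability. The proportion of activated iterations among the first $T^*$ tends to $c_1/c_0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $0<\delta<\nu<1-\kappa$, taking $\kappa=3/4$ for (i) and (ii). By \eqref{pos}, $T^*\ge K\ge T_\nu$, so (ii) follows from Theorem~\ref{main}.

The support of $x_K$ consists of vertices of rank at most $n^\nu$. The expected number of pairs of such vertices at distance less than $5$ is $O(n^{2\nu-1})$. Moreover, $t_kn^\nu\to0$ for both rules in (i) and (iii).

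Let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the ordered levels, so that $u(Z_{(j)})=V_j\sim\Gamma_j$. The numbers $\log(\Gamma_{2j}/\Gamma_j)$ are positive and tend to $\log2$. By \eqref{gauss}, there is a finite $B\ge1$, depending only on $(\Gamma_j)$, such that
\begin{equation}\label{gaps}
\frac1{BL}\le Z_{(j)}-Z_{(2j)}\le\frac BL\qquad(j\le2n^\nu).
\end{equation}
Thus w.h.p.\ Lemma~\ref{end} applies from $x_K$, with $a_j=Z_{(j)}-\theta_K$.

To prove (iii), note that $1/(1-\rho_0)\le3BL^2$. By Lemma~\ref{end}(iii), the step-sizes $t_k$ with $K\le k<T^*$ add up to $O(\log L)$. So only $O(n^{1-\kappa}\log L)=o(\sqrt n)$ of these iterations use the full trial value. Condition \eqref{accept} holds throughout, so each of the others sends a positive coordinate to zero. A center vanishes at most $n^\nu$ times. Lemma~\ref{end}(ii) then gives $T^*-K=o(\sqrt n)$. The proof of Theorem~\ref{main}(iii) completes the argument.

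To prove (i), let $K_1$ be the first $k\ge K$ at which $3a_1>s_k$. For $K\le k\le K_1$, all $b_j$ vanish and $x_{k,i}=(Z_i-\theta_k)_+$. In particular $\langle Qx_k,x_k\rangle=s_k^2$, so $K_1<T^*<\infty$.

At $K_1$ we have $a_1+3a_4<3a_1$, whence
\begin{equation}\label{top}
Z_{(1)}-\theta_{K_1}=a_1\le3(a_1-a_4)\le6B/L .
\end{equation}
By \eqref{gaps}, $1-a_2/a_1\ge1/(6B^2)$. Restarting Lemma~\ref{end} at $K_1$ shows that $(T^*-K_1)/n$ is bounded in terms of $B$.

If $K\le k<K_1$, at least three coordinates are positive. So $Z_{(4j)}\le\theta_k<Z_{(2j)}$ for some $j\in\{1,2,4,\dots\}$ with $j\le n^\nu$. This range has length at most $B/L$, and within it $s_k\ge j/(BL)$. It therefore contains at most $1+\sigma B^2/j$ iterates. Summation gives $K_1-K\le2\sigma B^2+O(\log n)$. Since $K=o(n)$ by Lemma~\ref{walk}(ii), the upper bound follows.

For the lower bound, put $q:=\lceil6B^2\rceil$ and $j:=2^q$. By \eqref{gaps} and \eqref{top}, $\theta_{K_1}\ge Z_{(j)}$. On the other hand, $\theta_K<Z_{(2j)}$, because $m_K\to\infty$. The threshold must therefore cross $[Z_{(2j)},Z_{(j)}]$, whose length is at least $1/(BL)$. The step entering this interval has length at most $3Ln^\nu/\sigma=o(1/L)$. Each step starting inside it has length at most $2j(q+1)B/(\sigma L)$. Hence $T^*/n$ is bounded below by a positive function of $B$. As $B$ is almost surely finite, (i) follows.
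\end{proof}

\section{Concluding remarks}\label{s5}

On the copositivity benchmarks of \cite{ACV}, boosting reduces the number of iterations from order $n$ to $(c_0+o(1))\sqrt n$, and no step-sizes do asymptotically better. The proportion of activated iterations stabilizes because activated and non-activated iterations are both generated on the single scale $m\asymp\sqrt n$.

The limit $0.419$ is proved for the maximal rule. The value $45\%$ in \cite{ACV} was measured with the self-adaptive rule and a different stopping test, so we do not claim to derive that figure, or the reported running times. For the safeguarded self-adaptive rule we have shown only that, up to $T_\nu$, the order is $\sqrt n$ and the proportion stays away from $0$ and $1$. Whether it has a limit remains open. It is also open whether $c_0$ and $c_1$ govern dense random graphs, for which the proof of Lemma~\ref{close} does not apply.

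\begin{thebibliography}{99}
\bibitem{AKT} Abbaszadehpeivasti, H., de Klerk, E., Taylor, A.: On the convergence rate of the boosted Difference-of-Convex Algorithm (DCA). ArXiv:2510.16569 (2025)
\bibitem{An} An, N.T.: Secant acceleration of DC iterations. ArXiv:2612.00895 (2026)
\bibitem{ACV} Arag\'on Artacho, F.J., Campoy, R., Vuong, P.T.: The Boosted DC Algorithm for linearly constrained DC programming. ArXiv:1908.01138 (2019)
\bibitem{AFV} Arag\'on Artacho, F.J., Fleming, R., Vuong, P.T.: Accelerating the DC algorithm for smooth functions. \emph{Math. Program.} 169(1), 95--118 (2018)
\bibitem{AV} Arag\'on Artacho, F.J., Vuong, P.T.: The boosted difference of convex functions algorithm for nonsmooth functions. \emph{SIAM J. Optim.} 30(1), 980--1006 (2020)
\bibitem{Ber} Bertsekas, D.P.: On the Goldstein--Levitin--Polyak gradient projection method. \emph{IEEE Trans. Automat. Control} 21(2), 174--184 (1976)
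\bibitem{DH} D\"ur, M., Hiriart-Urruty, J.-B.: Testing copositivity with the help of difference-of-convex optimization. \emph{Math. Program.} 140(1), 31--43 (2013)
\bibitem{Fel} Feller, W.: \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, New York (1971)
\bibitem{FSS} Ferreira, O.P., Santos, E.M., Souza, J.C.O.: Boosted scaled subgradient method for DC programming. ArXiv:2103.10757 (2021)
\bibitem{Mic} Michelot, C.: A finite algorithm for finding the projection of a point onto the canonical simplex of $\RR^n$. \emph{J. Optim. Theory Appl.} 50(1), 195--200 (1986)
\bibitem{MT} Mor\'e, J.J., Toraldo, G.: On the solution of large quadratic programming problems with bound constraints. \emph{SIAM J. Optim.} 1(1), 93--113 (1991)
\bibitem{MS} Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540 (1965)
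\bibitem{YN} You, Y., Niu, Y.-S.: A refined inertial DC algorithm for DC programming. ArXiv:2104.14750 (2021)
\end{thebibliography}
\end{document}
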